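# Nonexistence of Equivariant Proper Bayes Minimax Estimators of a Normal Mean Vector for Arbitrary Quadratic Loss and Unknown Covariance Matrix

Claude

*Autonomous unpublished manuscript*

*Short title:* Bayes Minimax Estimation

*AMS subject classifications:* Primary 62C20; Secondary 62C10, 62C15, 62H12.

*Key words and phrases.* Minimax, proper Bayes, admissibility, normal mean, quadratic loss, unknown covariance matrix, Wishart identities.

## Abstract

A $p$-variate normal mean is to be estimated under a quadratic loss with known matrix $Q$. The covariance matrix $\Sigma$ is completely unknown, and an independent Wishart matrix with $n\ge p\ge3$ degrees of freedom is observed. It is shown that, however large $n$ and $p$ are, no proper Bayes estimator that is equivariant under the rotations preserving the loss is minimax. The same holds for the Bayes estimator of any proper prior dominated by a multiple of its rotation average. Admissible generalized Bayes minimax estimators do exist. The improvement that a minimax estimator can guarantee under a conjugate prior is also determined, in a local minimax sense and up to constants depending on $n$ and $p$. It is governed by the geometric mean of the second and third largest roots of $Q\Sigma$, and one explicit estimator attains this order for every $\Sigma$.

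## 1. Introduction

Suppose $X\sim\mathcal N_p(\theta,\Sigma)$ and $W\sim\mathcal W_p(\Sigma,n)$ are independent, where $n\ge p\ge3$ and both $\theta$ and the positive definite matrix $\Sigma$ are unknown. An estimator $\delta(X,W)$ of $\theta$ incurs the loss
$$L(\delta,\theta,\Sigma)=(\delta-\theta)^tQ(\delta-\theta)/\operatorname{tr}(Q\Sigma),$$
with $Q$ known and positive definite. Its risk is written $R(\delta,\theta,\Sigma)$. The estimator $X$ is minimax and has risk one, so $\delta$ is minimax exactly when $R\le1$ everywhere.

When $\Sigma$ is known, minimaxity and Bayesian estimation can be reconciled. For $Q=\Sigma=I$, Strawderman (1971, 1972) showed that spherically symmetric proper Bayes minimax estimators exist if and only if $p\ge5$. Bhagwat, Strawderman and George (2026) have obtained such Bayes minimax rules with several shrinkage targets. Berger (1976) found admissible minimax estimators for any $Q$, and Berger (1980, 1982) and Tan (2015) showed how prior information can be built into a minimax estimator. Strawderman (1973) extended the existence of proper Bayes minimax estimators to $\Sigma=\sigma^2I$ with $\sigma^2$ unknown. For completely unknown $\Sigma$, Lin and Tsai (1973) gave generalized Bayes minimax estimators under the invariant loss, in which $Q$ is replaced by $\Sigma^{-1}$.

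Much less is known when $Q$ is fixed and $\Sigma$ is completely unknown. Estimators better than $X$ were found by Berger, Bock, Brown, Casella and Gleser (1977), Gleser (1979), Berger and Haff (1981), and Gleser (1986). Berger and Haff close with two concerns. In their Comment 4 they ask for a counterpart of the Bayesian minimax results available for known $\Sigma$. In their Comment 3 they observe that their estimators, which are scaled by a smallest root, gain little when the roots of $Q\Sigma$ are widely spread. This paper addresses both.

The main result, Theorem 1, is that Strawderman's theorem has no counterpart here. Call a linear map a rotation if it preserves the form $Q$. *For every $n\ge p\ge3$, no rotation equivariant proper Bayes estimator is minimax.* The theorem also covers priors that are only dominated by a multiple of their rotation average, and improper priors of this kind whose mass grows like a power less than one of $|\theta|$. It does not cover arbitrary asymmetric priors.

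Theorem 2 determines how much can nevertheless be gained, and it assumes no symmetry. Let $\lambda_1\ge\dots\ge\lambda_p$ be the roots of $Q\Sigma$, and let $\theta\sim\mathcal N_p(0,\kappa\Sigma)$ with $\kappa\ge1$. The Bayes rule reduces the mean of $(\delta-\theta)^tQ(\delta-\theta)$ by $\sum\lambda_i/(1+\kappa)$. The reduction that a minimax estimator can guarantee over the covariance matrices within a factor of two of $\Sigma$ has exact order
$$\sqrt{\lambda_2\lambda_3}\,/\kappa ,$$
with constants depending only on $n$ and $p$. Finally, Theorem 3 shows that the best minimax estimator for any given proper prior is admissible and generalized Bayes.

The proof of Theorem 1 rests on a conservation law for the marginal density. Minimaxity makes the shrinkage small when $W$ has one dominant root. The outward flux of marginal mass along the corresponding eigenvector is then almost nondecreasing, over distances too long for the mass to be finite. The other tools are the identities of Stein (1981) and Haff (1979), combined as in Gleser (1986), and the information inequality and restricted Bayes methods of Hodges and Lehmann (1951, 1952). The special role of two dimensions in Theorem 2 is the one identified by Brown (1971).

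Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless otherwise stated they depend only on $n$ and $p$. Inequalities between symmetric matrices refer to the positive semidefinite order.

## 2. Some Identities and Bounds

Multiplying $X$, $\theta$ and $\delta$ by $Q^{1/2}$, and transforming $W$ and $\Sigma$ accordingly, reduces the problem to $Q=I$. This is assumed from now on. Rotations are then the orthogonal matrices. Their center is taken to be the origin, and any other center is handled by translation.

Write $K=\Sigma^{-1}$ and $\delta=X+g(X,W)$, and define the *gain*
$$\gamma_\delta(\theta,\Sigma)=\operatorname{tr}\Sigma-E|\delta-\theta|^2=E[\,2g^t(\theta-X)-|g|^2\,]. \tag{2.1}$$
Thus $\delta$ is minimax if and only if $\gamma_\delta\ge0$. Wherever $\gamma_\delta\ge0$, we have $E|g|^2\le4\operatorname{tr}\Sigma$.

Let $\ell_1\ge\dots\ge\ell_p$ be the roots of $W$, with orthonormal eigenvectors $v_i$. Let $D$ be the matrix of operators $D_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial w_{ij}$. For a scalar function $\phi$, $D\phi$ is the matrix $(D_{ij}\phi)$. For a vector function $h$, $Dh$ is the vector with entries $\sum_jD_{ij}h_j$. Where the roots are distinct, first order perturbation theory gives the standard formulas
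$$D\ell_i=v_iv_i^t,\qquad D\Big(\sum_ia_iv_iv_i^tx\Big)=\sum_i\Big\{\frac{\partial a_i}{\partial\ell_i}+\frac12\sum_{j\ne i}\frac{a_i-a_j}{\ell_i-\ell_j}\Big\}v_iv_i^tx, \tag{2.2}$$
where the $a_i$ are functions of the roots.

For a unit vector $e$ and $0<\varepsilon<1$, put $\Sigma_e=ee^t+\varepsilon(I-ee^t)$.

**Lemma 1.** *If $\gamma_\delta(\theta,\Sigma_e)\ge0$ for all $\theta$, then for every $w\ge\sqrt\varepsilon$,*
$$\int_{\{|e^tx|\le w/\varepsilon,\ |x-ee^tx|\le w\}}E^W_{\Sigma_e}|g(x,W)|^2\,dx\le C\varepsilon w^{p-2}.$$

**Proof.** The matrix $B=(w/\varepsilon)^2\Sigma_e^2$ satisfies $B\ge\Sigma_e$. Let $\theta\sim\mathcal N_p(0,B-\Sigma_e)$. Then $X\sim\mathcal N_p(0,B)$, and
$$g_0=E[\theta-X\mid X,W]=-\Sigma_eB^{-1}X$$
has $E|g_0|^2=p\varepsilon^2/w^2$. Averaging (2.1) gives $E|g|^2\le2Eg^tg_0$, so $E|g|^2\le4p\varepsilon^2/w^2$. On the stated set the density of $X$ is at least $c\varepsilon/w^p$. ||

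Next we describe Bayes estimators. Put $d=(x-\theta)^tK(x-\theta)$ and
$$f=|K|^{(n+1)/2}\exp\{-\tfrac12\operatorname{tr}KW-\tfrac12d\}.$$
For a nonzero measure $\pi$ on the pairs $(\theta,\Sigma)$, define
$$M(x,W)=\int f\,d\pi,\qquad G(x,W)=\int(\theta-x)f\,d\pi,\qquad \delta^\pi=X+G/M.$$
The Bayes estimator for a prior $\Pi$ under the loss $L$ is $\delta^\pi$ with $\pi=\Pi/\operatorname{tr}\Sigma$.

Say that $\pi$ has *order* $q\ge0$ if, for some $k\ge0$,
$$\int(1+|\theta|)^{-q}(1+\operatorname{tr}K)^{-k}\,d\pi<\infty .$$
If $\Pi$ is proper, then both $\Pi$ and $\Pi/\operatorname{tr}\Sigma$ have order zero, because $1/\operatorname{tr}\Sigma\le\operatorname{tr}K$. The normalization of the loss is therefore immaterial in Theorem 1.

**Lemma 2.** *Let $\pi$ have order $q\le2$. Then $M$ and $G$ are finite and continuously differentiable, $M$ is positive and nonincreasing in $W$, and*
$$\nabla_xM+2DG=0. \tag{2.3}$$
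*There is a $C_0$, depending on $\pi$, such that for all small $\varepsilon$, all $W\ge\varepsilon I$ and all $\rho\ge1$,*
$$\sup_{|x|\le\rho}M(x,W)+\int_{|x|\le\rho}M(x,W)\,dx\le\rho^q\varepsilon^{-C_0}. \tag{2.4}$$

**Proof.** We have $1+|\theta|\le(1+|x|)(1+\sqrt{\lambda_1d})$ and $|K|(1+\lambda_1)\le C(1+\operatorname{tr}K)^p$. Since $n\ge3$, it follows that for $0\le s\le3$,
$$(1+|\theta|)^s(1+\operatorname{tr}K)^kf\le C(1+|x|)^s(1+\operatorname{tr}K)^{k+np/2}e^{-\operatorname{tr}KW/2}\,|K|^{1/2}e^{-d/4}. \tag{2.5}$$
This bound gives finiteness and justifies differentiation under the integral sign. The relations $\nabla_xf=K(\theta-x)f$ and $Df=-\frac12Kf$ then give (2.3). Positivity and monotonicity are clear from the form of $f$.

For (2.4), take $s=q$ in (2.5). For each $j$, $(1+\operatorname{tr}K)^je^{-\varepsilon\operatorname{tr}K/2}=O(\varepsilon^{-j})$ uniformly in $K$. The factor $|K|^{1/2}e^{-d/4}$ is at most $(\operatorname{tr}K)^{p/2}$, and its integral over $x$ is a constant. ||

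The last lemma is a version of the "seed function" device of Gleser (1986).

**Lemma 3.** *Let $h(x,W)$ be locally Lipschitz in $W$ and, for each $W$, bounded with bounded continuous derivatives in $x$. Suppose $\operatorname{div}_xh\ge0$ and $|W^{-1}h|+|Dh|$ is bounded by a polynomial in $\operatorname{tr}W$. Put*
$$h^*=(n-p-1)W^{-1}h+2Dh.$$
*Then $\delta=X-c_0h^*$ has gain $E[\,2c_0\operatorname{div}_xh-c_0^2|h^*|^2\,]$.*

**Proof.** If $h$ has compact support in $W$, integration by parts against the Wishart density gives $E^Wh^*=KE^Wh$. In general, multiply $h$ by $\chi(\ell_p/\tau)\{1-\chi(\tau\ell_1)\}$, where $\chi$ is smooth, zero on $[0,1]$, and one on $[2,\infty)$. By (2.2), the additional term in $Dh$ is at most $C|W^{-1}h|$, and it vanishes pointwise as $\tau\to0$. Dominated convergence therefore gives the same identity.

Stein's identity now yields $E(X-\theta)^th^*=E(X-\theta)^tKh=E\operatorname{div}_xh$. Substitute this in (2.1). ||

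## 3. Nonminimaxity of Proper Bayes Estimators

Let $\bar\pi$ be the average, over Haar distributed orthogonal $O$, of the images of $\pi$ under $(\theta,\Sigma)\mapsto(O\theta,O\Sigma O^t)$. It has the same order as $\pi$. Call $\pi$ *invariant* if $\pi=\bar\pi$, and call $\delta$ *equivariant* if $\delta(Ox,OWO^t)=O\delta(x,W)$ for all $O$.

**Condition $\pi$.** There is a finite $C_\pi$ such that $\pi\le C_\pi\bar\pi$.

Every invariant measure satisfies this condition. So does, for example, any proper invariant prior on $\Sigma$ combined with an independent multivariate $t$ prior on $\theta$ having arbitrary center and scale matrix.

**Theorem 1.** *Let $n\ge p\ge3$. If $\pi$ has order $q<1$ and satisfies Condition $\pi$, then $\delta^\pi$ is not minimax. Indeed, for every sufficiently small $\varepsilon$ there are $\theta$ and $\Sigma$, with $\Sigma$ having roots $1,\varepsilon,\dots,\varepsilon$, such that $R(\delta^\pi,\theta,\Sigma)>1$.*

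**Proof.** Constants in this proof may depend on $\pi$ and $q$, but not on $\varepsilon$. Let $C_0$ be the constant in (2.4) for $\bar\pi$, and fix $m$ with
$$m(1-q)>C_0+p^2.$$
Take $\varepsilon$ small, put $\rho_0=\varepsilon^{-m}$, and suppose that $\delta^\pi=X+g$ has nonnegative gain at every $(\theta,\Sigma_e)$. We derive a contradiction.

Define
$$\mathcal A=\{W:\ 1\le\ell_1\le3,\ \ \varepsilon\le\ell_j\le3\varepsilon\text{ for }j\ge2\},\qquad d\mu=\varepsilon^{-(p^2-1)/2}\,dW.$$
Write $v=v_1$, $r=|x|$, $t=v^tx/r$ and $\alpha=\sqrt{1-t^2}$.

*Step 1. The shrinkage is small on $\mathcal A$.* If $W\in\mathcal A$ and $|e-v|\le\sqrt\varepsilon$, then $\operatorname{tr}\Sigma_e^{-1}W\le C$, and $|W|$ is of order $|\Sigma_e|=\varepsilon^{p-1}$. The $\mathcal W_p(\Sigma_e,n)$ density with respect to $\mu$ is therefore at least $c$ at $W$.

Let $\rho\ge1$ and $a\ge\sqrt\varepsilon$. If in addition $r\le2\rho$ and $\alpha\le a$, then $x$ lies in the set of Lemma 1 with $w=4a\rho$. Integrate the bound of that lemma over $e$. A cap of radius $\sqrt\varepsilon$ has area at least $c\varepsilon^{(p-1)/2}$, so
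$$\iint_{\{W\in\mathcal A,\ r\le2\rho,\ \alpha\le a\}}|g|^2\,dx\,d\mu\le C\sqrt\varepsilon\,(a/\sqrt\varepsilon)^{p-2}\rho^{p-2}. \tag{3.1}$$

Let $\bar M$ and $\bar g$ correspond to $\bar\pi$. Then $\bar g(x,W)$ is the average of $O^tg(Ox,OWO^t)$ with respect to the density $M(Ox,OWO^t)/\bar M(x,W)$ on the orthogonal group. This density is at most $C_\pi$. By Jensen's inequality and the invariance of the region of integration, (3.1) also holds for $\bar g$.

The assumption on the gain will not be used again. We may thus replace $\pi$ by $\bar\pi$, so that $M$ and $|g|$ are invariant functions of $(x,W)$. With $e_1$ the first coordinate vector, put
$$S(r)=\int_{\mathcal A}(1+\alpha/\sqrt\varepsilon)^{-(p-2)}|g(re_1,W)|^2\,d\mu .$$
Use polar coordinates in (3.1), and sum over the $O(\log(1/\varepsilon))$ values $a=2^j\sqrt\varepsilon\le2$. This gives
$$\int_\rho^{2\rho}S(r)\,dr\le C\sqrt\varepsilon\log(1/\varepsilon)/\rho.$$
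The Cauchy–Schwarz inequality on each dyadic interval then gives
$$\int_1^{\rho_0}\sqrt{S(r)}\,dr\le C\varepsilon^{1/4}\log^{3/2}(1/\varepsilon). \tag{3.2}$$

*Step 2. A flux inequality.* Let $T$ be the least odd integer exceeding $\log^2(1/\varepsilon)$. Then $2^{-T/2}$ tends to zero faster than every power of $\varepsilon$. Put
$$b(s)=\{1-(s-2)^2\}_+,\qquad \psi=b(\ell_1)\prod_{j\ge2}b(\ell_j/\varepsilon),\qquad \beta=\psi|t|.$$
Thus $0\le\beta\le1$, and $\psi$ vanishes off $\mathcal A$. Define the flux density and the flux by
$$\omega=M\psi^Tt^{T+1},\qquad \Phi(r)=r^{p-1}\int_{\mathcal A}\omega(re_1,W)\,d\mu .$$

For smooth $\chi\ge0$ with compact support in $(0,\infty)$, let $h=\chi(r)\psi^Tt^Tv$. Since $T$ is odd, $h$ does not depend on the sign of $v$. It is Lipschitz with compact support, so (2.3) gives
$$\iint M\{\operatorname{div}_xh+2g^tDh\}\,dx\,d\mu=0. \tag{3.3}$$
Here
$$\operatorname{div}_xh=\psi^T\{\chi't^{T+1}+\chi Tt^{T-1}(1-t^2)/r\}\ge\chi'\psi^Tt^{T+1}.$$

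By (2.2), $(D\psi)v=(\partial\psi/\partial\ell_1)v$, which has length at most 2. The large derivatives of $\psi$ in the small roots thus drop out. Also, $v$ has bounded derivatives on $\mathcal A$, because $\ell_1-\ell_2\ge\frac12$. Hence $|Dh|\le CT\chi\beta^{T-1}$. Insert these bounds in (3.3). As $\chi$ is arbitrary,
$$-\Phi'(r)\le CT\,r^{p-1}\int_{\mathcal A}M\beta^{T-1}|g|\,d\mu, \tag{3.4}$$
where the integrand is evaluated at $x=re_1$.

*Step 3. The flux cannot be too concentrated.* We claim that, whenever $\beta(re_1,W)\ge\frac12$,
$$r^{p-1}\omega(re_1,W)\le CT^{p(p+1)/2}(1+\alpha/\sqrt\varepsilon)^{-(p-2)}\,\Phi(r). \tag{3.5}$$

Consider $U=\{W':(1-1/T)W\le W'\le W\}$. Its Lebesgue volume is a constant times $T^{-p(p+1)/2}|W|^{(p+1)/2}$, so $\mu(U)\ge cT^{-p(p+1)/2}$.

Let $W'\in U$ have largest root $\ell_1'$ and corresponding eigenvector $v'$. For a unit vector $z\perp v$ we have $\ell_1'(z^tv')^2\le z^tWz\le3\varepsilon$. Hence $|v'-v|\le4\sqrt\varepsilon\le1/T$ for a suitable sign of $v'$. Each root of $W'$ lies between $1-1/T$ and one times the corresponding root of $W$. Each of the $p+1$ factors of $\beta$ is at least $\frac12$ at $W$, and therefore changes by a relative amount of at most $12/T$. Moreover $M(x,W')\ge M(x,W)$. Consequently
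$$\omega(re_1,W')\ge c\,\omega(re_1,W)\qquad\text{for all }W'\in U.$$

The rotations fixing $e_1$ preserve $\mu$ and $\omega(re_1,\cdot)$. They move $v$ over a $(p-2)$-dimensional sphere of radius $\alpha$. This sphere contains at least $c(1+\alpha/\sqrt\varepsilon)^{p-2}$ points whose mutual distances exceed $8\sqrt\varepsilon$. Since $|t|\ge\frac12$, it is at distance at least one from its negative. The corresponding rotated copies of $U$ are thus disjoint, and integrating $\omega$ over them proves (3.5).

*Step 4. Conclusion.* Let $1\le r\le\rho_0$. Where $\beta\ge\frac12$ we have $M\beta^{T-1}\le4\omega$. The Cauchy–Schwarz inequality and (3.5) give
$$r^{p-1}\int_{\{\beta\ge1/2\}}M\beta^{T-1}|g|\,d\mu\le CT^{p(p+1)/4}\,\Phi\sqrt S .$$

Where $\beta<\frac12$ we have $\beta^{T-1}\le2^{1-T}$. Both $r^{p-1}$ and $M$ are bounded by fixed powers of $1/\varepsilon$, the latter by (2.4). The Cauchy–Schwarz inequality also gives $\int_{\mathcal A}|g|\,d\mu\le C\varepsilon^{-p^2}\sqrt S$. This part therefore contributes at most $2^{-T/2}\sqrt S$, and (3.4) becomes
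$$-\Phi'\le CT^{p^2}\sqrt S\,(\Phi+2^{-T/2}).$$

By (3.2), the integral of $CT^{p^2}\sqrt S$ over $[1,\rho_0]$ tends to zero with $\varepsilon$. Hence, for small $\varepsilon$,
$$\Phi(r)\ge\tfrac12\Phi(1)-2^{-T/2}\qquad(1\le r\le\rho_0).$$
At $x=e_1$ and $W=2\Sigma_{e_1}$ we have $\beta=1$. So (3.5) and the monotonicity of $M$ give
$$\Phi(1)\ge cT^{-p(p+1)/2}M(e_1,2I)\ge4\varepsilon.$$
Thus $\Phi\ge\varepsilon$ on $[1,\rho_0]$. By (2.4),
$$\varepsilon(\rho_0-1)\le\int_1^{\rho_0}\Phi\,dr\le C\int_{\mathcal A}\int_{|x|\le\rho_0}M\,dx\,d\mu\le C\rho_0^q\,\varepsilon^{-C_0-p^2/2}.$$
For small $\varepsilon$ this contradicts the choice of $m$. ||

**Corollary 1.** *For $n\ge p\ge3$, no equivariant minimax estimator is Bayes with respect to any proper prior.*

**Proof.** Such an estimator equals $\delta^\pi$ almost everywhere, for some $\pi$ of order zero. By equivariance and continuity, all rotated images of $\pi$ have the same posterior mean. Hence $\delta^\pi=\delta^{\bar\pi}$, and Theorem 1 applies to $\bar\pi$. ||

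## 4. The Attainable Improvement

Fix $\kappa\ge1$. Let $\Gamma_\delta(\Sigma)$ be the mean of $\gamma_\delta(\theta,\Sigma)$ under $\theta\sim\mathcal N_p(0,\kappa\Sigma)$. For $m=2,3$ define
$$P_m=\sum_i\min(1,\ell_i/\ell_m)\,v_iv_i^t,\qquad B_m=(W+\ell_mI)^{-1},\qquad \Delta_m=\kappa+x^tB_mx .$$
Put $N=\sqrt{\ell_2/\ell_3}+\log(\Delta_3/\Delta_2)$ and
$$h=\frac{\ell_2}{N\Delta_2}P_2x+\frac{5\ell_3}{\Delta_3}P_3x,\qquad \delta^{(\kappa)}=X-c_0\{(n-p-1)W^{-1}h+2Dh\}. \tag{4.1}$$

**Theorem 2.** *Let $n\ge p\ge3$. There are positive constants $c_0,c,C$, depending only on $n$ and $p$, such that the following hold for every $\kappa\ge1$.*

*(a) The estimator $\delta^{(\kappa)}$ is minimax, and $\Gamma_{\delta^{(\kappa)}}(\Sigma)\ge c\sqrt{\lambda_2\lambda_3}/\kappa$ for every $\Sigma$.*

*(b) For every minimax $\delta$ and every $\Sigma_0$, there is a $\Sigma$ with $\frac12\Sigma_0\le\Sigma\le2\Sigma_0$ and $\Gamma_\delta(\Sigma)\le C\sqrt{\lambda_2\lambda_3}/\kappa$.*

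**Proof of (a).** Write $h=h_2+5h_3$ for the two terms in (4.1). Since $\Delta_3\ge\Delta_2$, we have $N\ge1$ and $\ell_2/N^2\le\ell_3$. All the matrices involved commute, and for $k,m\in\{2,3\}$,
$$P_m\le I,\qquad \operatorname{tr}P_m\ge m,\qquad B_kP_m\le W^{-1}P_m\le2B_m. \tag{4.2}$$
Put
$$J=\frac{\ell_2}{N^2\Delta_2}+\frac{\ell_3}{\Delta_3}\le2\ell_3 .$$

We first bound the divergence. By (4.2), $\operatorname{div}_xh_3\ge\ell_3/\Delta_3$. The quantities $s_k=x^tB_kP_2x/\Delta_k$ satisfy $0\le s_2\le1-\kappa/\Delta_2$ and $s_3\le2\Delta_2/\Delta_3$. Therefore
$$\operatorname{div}_xh_2=\frac{\ell_2}{N\Delta_2}\Big\{\operatorname{tr}P_2-2s_2+\frac{2(s_2-s_3)}N\Big\}\ge\frac{\ell_2}{N\Delta_2}\Big\{\frac\kappa{\Delta_2}+\frac1N\Big\}-\frac{4\ell_3}{\Delta_3}.$$
Adding the two bounds gives
$$\operatorname{div}_xh\ge\frac{\kappa\ell_2}{N\Delta_2^2}+J. \tag{4.3}$$

We next show that
$$|W^{-1}h|+|Dh|\le C\sqrt J. \tag{4.4}$$
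Let $w_m=P_mx$ and $\tau_m=\sqrt{\Delta_m/\ell_m}$. Then $|B_mx|\le\tau_m$, and so $|W^{-1}w_m|\le2\tau_m$.

The function $s\mapsto\min(1,s/\ell_m)$ is concave, nondecreasing, and zero at zero. For $P_m$, every derivative and divided difference in the $i$th bracket of (2.2) therefore lies between $0$ and $1/\max(\ell_i,\ell_m)$. Hence $|Dw_m|\le C\tau_m$.

Also $|(D\log\ell_i)w_m|=|v_i^tw_m|/\ell_i\le2\tau_m$. From
$$D\Delta_k=-B_kxx^tB_k-|B_kx|^2v_kv_k^t$$
and (4.2), we obtain
$$|(D\log\Delta_k)w_m|\le\frac{2\Delta_m}{\sqrt{\ell_k\Delta_k}}+2\tau_m ,$$
which equals $4\tau_m$ when $k=m$. The product rule $D(\phi w)=\phi Dw+(D\phi)w$ now gives
$$|Dh_3|\le C\frac{\ell_3\tau_3}{\Delta_3},\qquad |Dh_2|\le\frac{\ell_2}{N\Delta_2}\Big\{C\tau_2+\frac{2\Delta_2}{N\sqrt{\ell_3\Delta_3}}\Big\}.$$
Both are at most $C\sqrt J$, since $\ell_2/N^2\le\ell_3$. The bound on $W^{-1}w_m$ completes the proof of (4.4).

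Lemma 3 applies. By (4.3) and (4.4), if $c_0$ is small enough,
$$\gamma_{\delta^{(\kappa)}}(\theta,\Sigma)\ge c_0E\Big[\frac{\kappa\ell_2}{N\Delta_2^2}+\frac{\ell_3}{\Delta_3}\Big]>0. \tag{4.5}$$
Under the prior, $X\sim\mathcal N_p(0,(1+\kappa)\Sigma)$, so the event $\{W\ge\Sigma,\ X^tKX\le\kappa\}$ has probability at least $c$. On this event $\kappa\le\Delta_2\le\Delta_3\le2\kappa$ and $N\le2\sqrt{\ell_2/\ell_3}$. The first term in (4.5) is then at least $\sqrt{\lambda_2\lambda_3}/(8\kappa)$. ||

**Proof of (b).** Rotate so that $\Sigma_0=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. It suffices to prove the bound in terms of these roots, which are within a factor of two of those of $\Sigma$.

Let $A$ be lower triangular with unit diagonal, and with entries $|a_{ji}|<1/(4p)$ for $j>i$. Put $\Sigma_a=\Lambda^{1/2}(A^tA)^{-1}\Lambda^{1/2}$. Since $\|A-I\|<\frac14$, we have $\frac12\Lambda\le\Sigma_a\le2\Lambda$. Write $\theta=\sqrt\kappa\,\Lambda^{1/2}z$ and $y=Az$. Then $dy=dz$, and $y$ is standard normal when $\theta\sim\mathcal N_p(0,\kappa\Sigma_a)$. Derivatives in $a$ will be taken at fixed $z$, and derivatives in $y$ at fixed $a$.

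Let $s_j$ be the $j$th column of $\Lambda^{1/2}A^{-1}$, so that $\Sigma_a=\sum_js_js_j^t$. Define
$$H_j=\sqrt\kappa\,s_j^tE_{\theta,\Sigma_a}g,\qquad V=\kappa E_{\theta,\Sigma_a}|g|^2 .$$
By minimaxity $V$ is bounded, so these expectations of $g$ may be differentiated under the integral sign. Then (2.1) becomes
$$\kappa\gamma_\delta=-2\sum_j\partial H_j/\partial y_j-V. \tag{4.6}$$
By triangularity, $s_j$ and its derivatives in $a$ have length at most $C\sqrt{\lambda_j}$. The Fisher information of $(X,W)$ for each $a_{ji}$ is at most $C$. The information inequality therefore gives
$$|H_j|+|\nabla_aH_j|\le C\sqrt{\lambda_jV}. \tag{4.7}$$

Put
$$\eta=\tfrac14\sqrt{\lambda_3/\lambda_2},\qquad u(s)=(1+s^2)^{-\eta},\qquad F=u(y_2)\exp\Big\{-\tfrac12\sum_{j\ge3}y_j^2\Big\}.$$
Fix a smooth $\xi(a)\ge0$ with compact support in the allowed range and $\int\xi^2\,da=1$. Let $0\le\zeta(z_1,z_2)\le1$ be Lipschitz with compact support. Set $Z^2=\iint VF\zeta^2\xi^2\,dz\,da$. By (4.6),
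$$\iint\kappa\gamma_\delta F\zeta^2\xi^2\,dz\,da=2\sum_j\iint H_j\xi^2\,\frac{\partial(\zeta^2F)}{\partial y_j}\,dz\,da-Z^2. \tag{4.8}$$
We bound each term of the sum using (4.7) and the Cauchy–Schwarz inequality. The terms in which $\zeta$ is differentiated total at most $CZ(\lambda_1\int|\nabla\zeta|^2)^{1/2}$. Among the others, the term with $j=1$ vanishes.

For $j\ge3$, note that $\partial F/\partial a_{ji}=z_i\,\partial F/\partial y_j$. Hence
$$\frac{\partial F}{\partial y_j}=\frac{-y_jF+z_1\,\partial F/\partial a_{j1}+z_2\,\partial F/\partial a_{j2}}{1+z_1^2+z_2^2}.$$
After integration by parts in $a$, the $j$th term is at most
$$CZ\Big(\lambda_3\iint\frac{u(y_2)\,dy_1\,dy_2}{1+y_1^2+y_2^2}\Big)^{1/2}\le CZ\sqrt{\lambda_3/\eta}.$$

For $j=2$, split the range of $z$ into two regions. On $\{|z_1|\le1+|z_2|\}$ we have $|y_1|\le2(1+|y_2|)$. Since $|u'(s)|\le2\eta u(s)/\sqrt{1+s^2}$, this region contributes at most
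$$CZ\Big(\lambda_2\eta^2\int(1+s^2)^{-1/2-\eta}\,ds\Big)^{1/2}\le CZ\sqrt{\lambda_2\eta}.$$
On the other region, $|y_1|>1$ and $|y_2|\le2|y_1|$. There
$$u'(y_2)=\frac1{z_1}\frac{\partial}{\partial a_{21}}\{u(y_2)-u(z_1)\},\qquad |u(y_2)-u(z_1)|\le C\eta\,u(y_2)\,\big|\log|y_2/y_1|\big| .$$
The region does not depend on $a$, so we may integrate by parts in $a_{21}$. Using $u(y_2)\le|y_2|^{-2\eta}$ and substituting $y_2=sy_1$, its contribution is at most
$$CZ\Big(\lambda_2\eta^2\int_1^\infty y_1^{-1-2\eta}\,dy_1\int_0^2s^{-2\eta}\log^2s\,ds\Big)^{1/2}\le CZ\sqrt{\lambda_2\eta}.$$

Maximizing over $Z$ shows that (4.8) is at most
$$C\Big\{\lambda_1\int|\nabla\zeta|^2+\lambda_2\eta+\lambda_3/\eta\Big\}.$$
Take $\zeta=\min\{1,(2-\log|(z_1,z_2)|/\log\rho)_+\}$ and let $\rho\to\infty$. Then $\zeta\to1$ and $\int|\nabla\zeta|^2\to0$. The gain is nonnegative, and the standard normal density of $y$ is at most $F$. Fatou's lemma thus gives
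$$\kappa\int\Gamma_\delta(\Sigma_a)\,\xi^2(a)\,da\le C\sqrt{\lambda_2\lambda_3},$$
and some $\Sigma_a$ has the required property. ||

## 5. Admissible Minimax Estimators

The next result shows that a restriction on the order of $\pi$ is needed in Theorem 1.

**Theorem 3.** *Let $n\ge p\ge3$, and let $\Pi_0$ be any proper prior. Among minimax estimators there is one, unique up to null sets, with smallest Bayes risk under $\Pi_0$. It is admissible, dominates $X$, and equals $\delta^\pi$ for a measure $\pi$ of order 2. If $\Pi_0$ is invariant, then $\pi$ can be taken invariant, and the estimator is not proper Bayes.*

**Proof.** Put $\pi_0=\Pi_0/\operatorname{tr}\Sigma$, so that the Bayes risk of $\delta$ is $1-\int\gamma_\delta\,d\pi_0$. Restricting (4.5) to the event $\{W\ge\Sigma,\ (X-\theta)^tK(X-\theta)\le1\}$ gives
$$\gamma_{\delta^{(1)}}\ge c\,\sigma,\qquad\text{where }\ \sigma=(1+|\theta|)^{-2}(1+\operatorname{tr}K)^{-2}. \tag{5.1}$$

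Let $\vartheta_1,\vartheta_2,\dots$ be dense in the parameter space. Consider maximizing $\int\gamma_\delta\,d\pi_0$ subject to $\gamma_\delta(\vartheta_i)\ge0$ for $i\le j$. Work in the Hilbert space of functions $g$ with squared norm
$$\int E|g|^2\,d\pi_0+\sum_{i\le j}E_{\vartheta_i}|g|^2 .$$
This space contains $g$ for every minimax estimator. The objective and constraints are continuous and concave, and the feasible points with nonnegative objective form a bounded set. So the maximum $m_j\le1$ is attained at some $\delta_j$.

By (5.1), $\delta^{(1)}$ satisfies the constraints strictly. The Lagrange multiplier theorem for convex programs (Luenberger (1969), Section 8.3) then supplies a finite measure $\nu_j\ge0$ on $\{\vartheta_1,\dots,\vartheta_j\}$ such that $\delta_j$ maximizes $\int\gamma_\delta\,d(\pi_0+\nu_j)$ without constraint, with maximum $m_j$. Varying $g$ by bounded functions of compact support shows that $\delta_j=\delta^{\pi_0+\nu_j}$. Comparison with $\delta^{(1)}$ shows that $c\int\sigma\,d\nu_j\le1$.

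Along a subsequence, $\sigma\nu_j$ converges vaguely to a finite measure $\sigma\nu$. The measure $\pi=\pi_0+\nu$ has order 2. For fixed $(x,W)$, (2.5) with $s=3$ and $k=2$ shows that $(1+|\theta|)f/\sigma$ vanishes at infinity in the parameter space. Hence $\delta_j\to\delta^\pi$ pointwise along the subsequence.

By Fatou's lemma, $\delta^\pi$ has risk at most one at every $\vartheta_i$, and its Bayes risk is no larger than that of any minimax estimator. Risk functions are lower semicontinuous, again by Fatou's lemma, so $\delta^\pi$ is minimax. Uniqueness follows from strict convexity of the loss, and admissibility follows from uniqueness. The Bayes risk is less than one by (5.1), so $\delta^\pi$ dominates $X$.

If $\Pi_0$ is invariant, uniqueness makes $\delta^\pi$ equivariant. Then $\delta^\pi=\delta^{\bar\pi}$, and Corollary 1 applies. ||

## 6. Comments

1. Theorem 1 has a simple heuristic explanation. When $\Sigma_e$ is known, a minimax estimator can shrink substantially along $e$ within a cone of angle about $\varepsilon$ around that axis. For fixed $n$, however, $W$ locates the axis only to within an angle of order $\sqrt\varepsilon$. Over this much wider cone, Lemma 1 forces the average shrinkage to be small. The argument needs arbitrarily ill conditioned $\Sigma$, and says nothing about models with a known bound on the condition number.

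2. Part of the weakness noted in Comment 3 of Berger and Haff (1981) belongs to their class of estimators. Their equation (3.4) bounds the gain of their minimax estimators by $CE[\ell_p\operatorname{tr}(W^{-1}\Sigma)/X^tW^{-1}X]$. For $n>p+1$ this gives $\Gamma_\delta\le C\lambda_p/\kappa$. Theorem 2(a) replaces $\lambda_p$ by $\sqrt{\lambda_2\lambda_3}$, which can be larger by an unbounded factor even when $p=3$.

3. Ignorance of $\Sigma$ itself costs an unbounded factor, for every fixed $n$. Suppose $\Sigma$ is known and diagonal, with roots within a factor of two of $1,\varepsilon,\dots,\varepsilon$. Put $y=Kx$, $a=\varepsilon^{-1/2}$ and
$$g=-\frac{2y+a\tanh(y_1)e_1}{5(a^2+|y|^2)} .$$
Then
$$\gamma_\delta=-E[\,2\operatorname{div}_yg+|g|^2\,]\ge\frac25E\,\frac{a\operatorname{sech}^2y_1}{a^2+|y|^2}.$$
So $X+g$ is minimax for known $\Sigma$, and for $\kappa=1$ it has $\Gamma_\delta\ge c\sqrt\varepsilon$. By Theorem 2(b), only order $\varepsilon$ can be guaranteed when $\Sigma$ is unknown.

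4. Two questions are left open. One is whether Condition $\pi$ can be removed from Theorem 1. The other is whether an invariant measure of order $q$ with $1\le q<2$ can yield a minimax estimator. Also, the constants in Theorem 2 have not been optimized, and the estimator of Theorem 3 is not given in closed form.
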